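# A Short Proof of Robust Learning with Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer who leaves his decisions to a learning algorithm may disclose his valuation to the seller. Okumura (2026a) constructs an algorithm that learns at the optimal rate against stationary sellers and preserves every type's static information rent against a revenue-maximizing adaptive seller. We give a short, self-contained proof of this theorem for the same algorithm. The proof bounds the outcome of any adaptive strategy by that of a single random posted price at which some types may be turned away. It needs no discretization, continuity, tie-breaking, or compactness argument, and it yields an explicit rate. We also give a short proof of the companion theorem that no-external-regret algorithms permit full surplus extraction.

## 1 Introduction

When an advertiser lets software choose its bids, the platform sees each choice the software makes. Those choices reflect what an impression is worth to the advertiser, so the platform can use them to set personalized prices. Can the software learn efficiently and still protect the advertiser's rent?

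Okumura (2026a, Theorem 4) shows that it can. The algorithm, UE-SE-Trigger (UE-SE-T), records a baseline menu before using the agent's type. It then learns by successive elimination and leaves the market if the terms drift from the baseline. Its regret under stationarity is $\widetilde O(\sqrt T)$, and against an optimizing principal each type keeps, in the limit, his rent from static screening.

The original proof of the rent guarantee develops an approximation theory for static mechanisms. It restricts allocations to a grid, proves that optimal revenue is continuous in the slack of the incentive constraints, perturbs menus to remove ties, and extracts convergent subsequences of nearly optimal mechanisms.

We replace that theory with one reduction. Call a price together with a set of types served at that price an *offer*. Against UE-SE-T, every strategy of the principal is matched by a random offer that, up to a vanishing error, collects at least as much from each type and leaves him no more (Proposition 2). Only finitely many offers are involved. Those that maximize revenue leave every type his static rent, and all others lose a fixed amount. A principal who nearly maximizes revenue therefore nearly pays the static rents.

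This proves the theorem at full strength (Theorem 2). It also gives the rate $\widetilde O(T^{-1/4})$, covers approximate best responses, and removes the assumption that there are more actions than types. Apart from elementary probability, it uses only Hoeffding's inequality. We also reprove the paper's main negative result (Theorem 1); the two proofs are independent.

Section 2 works through an example. Sections 3 and 4 give the model and the performance criteria. Sections 5 and 6 state the negative and positive results, and Section 7 concludes. Proofs are in the Appendix, where the main theorem occupies A, B.3, and B.4.

### 1.1 Related literature

**■ The original theorem.** The model, the algorithm, and the idea that type-independent exploration commits the principal to a menu are due to Okumura (2026a). So is the estimate that surviving actions are nearly optimal for that menu (Lemma A.8 there), which we rederive. A December revision (Okumura, 2026b) allows asymptotically optimal responses, expresses the benchmark through the highest optimal posted price, and has the principal slightly undercut that price to secure the static revenue. We use these three ideas. The revision outlines an argument in which the baseline menu must approach a static optimum and then be maintained. Our reduction handles both points with one inequality. The step-by-step comparison above is with the February version; we have not examined the appendix of the revision.

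**■ Menus and posted prices.** It is classical that an incentive-compatible menu for one buyer amounts to a random price (Myerson, 1981; Riley and Zeckhauser, 1983). Working with downward incentive constraints alone is also classical (Moore, 1984). Lemma A.1 is an elementary approximate version of these ideas. Balseiro et al. (2021) study approximate incentive compatibility with a continuum of types. Our analysis under stationarity is the standard one for successive elimination (Even-Dar et al., 2006; Slivkins, 2019).

**■ Playing against no-regret learners.** This literature includes Braverman et al. (2018) and Brown et al. (2023). Our proof of Theorem 1 keeps Okumura's descending test prices and no-trade continuation, and shortens their analysis. The principal keeps the first price that is accepted, in the spirit of Amin et al. (2013). Proposition 1 adapts an idea of Zhang et al. (2025), who run gradient descent (Zinkevich, 2003) on payments to learn a no-regret agent's utility. Its asymmetric update has the form used by Gibbs and Candès (2021) in conformal prediction.

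## 2 A motivating example: a menu as a random offer

Let the types be $1/5$ and $2/5$, with probabilities $2/3$ and $1/3$. The optimal price is $1/5$, which leaves the high type a rent of $1/5$.

Suppose the baseline menu sells allocation $1/2$ for $1/10$ and allocation $1$ for $3/10$. The low type is willing to take the first item and the high type the second. The same allocations and payments arise if a fair coin chooses between the prices $1/5$ and $2/5$.

Once the types separate, the principal can identify them. She cannot materially change their terms without triggering the algorithm, but she can trigger it on purpose for one type. In effect, she randomizes over the following offers.

| Price | Types served | Revenue |
|---|---|---|
| $1/5$ | both | $3/15$ |
| $1/5$ | low | $2/15$ |
| $2/5$ | high | $2/15$ |
| $1/5$ | high | $1/15$ |
| any | none | $0$ |

To earn at least $1/5-d$, she must use the first offer with probability at least $1-15d$. The high type then keeps at least $1/5-3d$. The general proof follows this calculation.

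## 3 Model

An agent (he) and a principal (she) interact for $T$ periods. The agent has a finite action set $\mathcal A$ of size $K\ge2$, containing an opt-out action $a_0$. A *mechanism* consists of maps $x:\mathcal A\to\{0,1\}$ and $p:\mathcal A\to[0,1/2]$ with $x(a_0)=p(a_0)=0$. The agent's fixed private type lies in
$$\Theta=\{\theta_1<\dots<\theta_n\}\subseteq[0,1/2),$$
which has at least two positive elements.

In period $t$, the players simultaneously choose an action $a_t$ and a mechanism $(x_t,p_t)$. Type $\theta$ receives $u_t(a_t)$, where $u_t(a):=\theta x_t(a)-p_t(a)$, and the principal receives $p_t(a_t)$. He observes only $x_t(a_t)$ and $p_t(a_t)$, and she observes $a_t$.

The agent commits to an *algorithm*, which assigns a behavioral strategy to each pair $(\theta,T)$. A *stationary* principal draws mechanisms i.i.d. from a distribution $\mu$. An *adaptive* principal knows the algorithm, holds a full-support prior $\pi$ on $\Theta$, and may use any behavioral strategy $\sigma$. (Full support is part of the model in Okumura, 2026a, Section 3.2.)

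Write $\overline u(\theta,\sigma)$ and $\overline v(\theta,\sigma)$ for type $\theta$'s expected time-average payoff and payment, and let
$$\mathrm{Rev}(\sigma):=\sum_\theta\pi(\theta)\,\overline v(\theta,\sigma).$$
A strategy is a *$\xi$-best response* if its revenue is within $\xi$ of the supremum at horizon $T$.

Fix an action $b\ne a_0$. To *post price $q$* is to attach the outcome $(1,q)$ to $b$ and $(0,0)$ to every other action. The agent *buys* if he plays $b$ and *refuses* otherwise.

## 4 Goal setting: learning and rent protection

**Definition 1 (Optimal learning under stationarity).** The regret of type $\theta$ against $\mu$ is
$$T\max_a\mathbb E_\mu[\theta x(a)-p(a)]-T\,\overline u(\theta,\mu).$$
An algorithm achieves *OLS* if this is $o(T)$ uniformly in $\theta$ and $\mu$. It is *rate-optimal* if the uniform bound is $\widetilde O(\sqrt T)$, where $\widetilde O$ hides powers of $\log T$.

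**Definition 2 (Weak extraction robustness).** An algorithm *fails weak extraction robustness* if, for every $\varepsilon>0$ and all large $T$, some $\sigma$ satisfies $\overline v(\theta,\sigma)>\theta-\varepsilon$ for all $\theta\in\Theta$.

**■ Static benchmark.** A *menu* assigns an item in $[0,1]\times[0,1/2]$ to each action, with $(0,0)$ assigned to $a_0$. Each type picks his favorite item, breaking ties in the principal's favor. Let $u^*(\theta,\pi)$ be type $\theta$'s lowest payoff over revenue-maximizing menus.

**Definition 3 (No dynamic rent extraction).** An algorithm satisfies *no-DRE* if, for every prior $\pi$ of the adaptive principal, every sequence $(\sigma^T)_T$ of best responses, and every $\theta$,
$$\liminf_{T\to\infty}\overline u(\theta,\sigma^T)\ge u^*(\theta,\pi).$$

Define
$$\mathrm{Rev}^*:=\max_{q\in\Theta}\,q\,\pi(\{\theta:\theta\ge q\})>0,$$
and let $r>0$ be the largest maximizer.

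## 5 Limits of no-regret algorithms

**Definition 4 (No external regret).** An algorithm is *no-ER* if there is a nonnegative function $R(T)=o(T)$ such that
$$\mathbb E\sum_{t=1}^T\big(u_t(a)-u_t(a_t)\big)\le R(T)\tag{1}$$
for every horizon, type, action $a$, and sequence of mechanisms fixed in advance.

**Theorem 1** (Okumura, 2026a, Theorem 1). *No algorithm is both no-ER and weakly extraction-robust.*

The principal lowers her price in stages until the agent starts buying. For each type, two applications of (1) control both where she stops and what she earns afterward.

Okumura (2026b) requires (1) against adaptive strategies as well. Under that definition, no testing phase is needed. The principal can raise the price slightly after each purchase and lower it more sharply after each refusal.

**Proposition 1.** *Suppose that (1) holds against every strategy of the principal, and that*
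$$\alpha:=\Big(\frac{R(T)}T+\frac1{2\sqrt T}\Big)^{1/2}\le1.$$
*Then a strategy $\sigma$ depending only on $T$ and $\alpha$ achieves $\overline v(\theta,\sigma)\ge\theta-3\alpha$ for every type.*

## 6 The robust algorithm

### 6.1 The algorithm and its guarantee

Let $m:=\lceil\sqrt T\rceil$ and $\rho_s:=\sqrt{2\log T/s}$. At any time, $N(a)$ is the number of plays of $a$ so far, and $\hat x(a)$, $\hat p(a)$, and $\hat u(a)=\theta\hat x(a)-\hat p(a)$ are the averages over those plays. A *sweep* plays each active action once, in a fixed order. All actions are initially active. UE-SE-T runs as follows until period $T$.

**Phase 1 (baseline).** Make $m$ sweeps. Record the resulting averages as the *baseline menu* $(\overline x_a,\overline p_a)_{a\in\mathcal A}$.

**Phase 2 (testing and elimination).** Continue sweeping. After playing $a$, test whether
$$|\hat x(a)-\overline x_a|\le\rho_m+\rho_{N(a)}\quad\text{and}\quad|\hat p(a)-\overline p_a|\le\rho_m+\rho_{N(a)}.\tag{2}$$
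If the test fails, go to Phase 3. Otherwise perform an *elimination step*: deactivate every action $a$ for which some active $a'$ satisfies
$$\hat u(a')-\rho_{N(a')}>\hat u(a)+\rho_{N(a)}.\tag{3}$$

**Phase 3 (exit).** Play $a_0$ in all remaining periods.

The proofs are unchanged if elimination steps occur only at the ends of the Phase-2 sweeps.

**Theorem 2** (Okumura, 2026a, Theorem 4, with explicit rates). *UE-SE-T achieves OLS, is rate-optimal, and satisfies no-DRE. More precisely:*

1. *Against every stationary principal, every type's regret is at most*
$$B_T:=K(m+3)+16\sqrt{KT\log T}.$$
2. *For every full-support prior $\pi$, every $\xi$-best response $\sigma$, and every type $\theta$,*
$$\overline u(\theta,\sigma)\ge(\theta-r)^+-O\big(\xi+T^{-1/4}\sqrt{\log T}\big),$$
*where the implied constant depends only on $K$, $\Theta$, and $\pi$. Moreover, $(\theta-r)^+\ge u^*(\theta,\pi)$.*

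### 6.2 Reduction to a random offer

An *offer* is a pair $(q,S)$ with $q\in\Theta\cup\{1/2\}$ and $S\subseteq\{\theta\in\Theta:\theta\ge q\}$. Types in $S$ buy at price $q$, and the others do not trade. Set
$$\varepsilon_T:=(n+1)\Big(11\rho_m+\frac{K(m+2)}T\Big)=O\big(T^{-1/4}\sqrt{\log T}\big).$$

**Proposition 2.** *Suppose the agent uses UE-SE-T. For every strategy $\sigma$ of the principal, there is a random offer $(Q,S)$ such that, for every type $\theta$,*
$$\overline v(\theta,\sigma)\le\mathbb E\big[Q\,\mathbb 1\{\theta\in S\}\big]+\varepsilon_T,\qquad
\overline u(\theta,\sigma)\ge\mathbb E\big[(\theta-Q)\,\mathbb 1\{\theta\in S\}\big]-\varepsilon_T.$$

The price $Q$ represents the baseline menu. The set $S$ represents the principal's power to make different types exit at different times. The proposition involves neither a prior nor optimality. In particular, it gives $\overline u(\theta,\sigma)\ge-\varepsilon_T$ against every strategy.

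## 7 Conclusion

Against UE-SE-T, knowledge of the agent's type is asymptotically useful only for deciding whom to turn away, and turning away a paying customer costs revenue. This is why the static rents survive.

The proof of Proposition 2 uses only the baseline, the test, and the first elimination step. It therefore applies to any rule for choosing among the actions that survive that step. Finiteness of $\Theta$ enters through the factor $n+1$ in $\varepsilon_T$ and through the revenue gap between optimal and other offers. We do not claim that the rate $T^{-1/4}$ is optimal.

# Appendix

## A Preliminaries

### A.1 Concentration

By Hoeffding (1963), the average of $s$ i.i.d. random variables with values in an interval of length one differs from its mean by more than $\rho_s$ with probability at most $2e^{-2s\rho_s^2}=2T^{-4}$.

### A.2 Menus and random prices

**Lemma A.1.** *Let $\varepsilon\ge0$ and $(x_0,p_0)=(0,0)$. Suppose that items $(x_i,p_i)\in[0,1]\times[0,1/2]$ satisfy*
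$$\theta_ix_i-p_i\ge\theta_ix_j-p_j-\varepsilon\qquad(0\le j<i\le n).$$
*Then there is a random price $Q\in\Theta\cup\{1/2\}$ such that, for $1\le i\le n$,*
$$p_i\le\mathbb E\big[Q\,\mathbb 1\{Q\le\theta_i\}\big]+n\varepsilon,\qquad
\max_{0\le j\le n}(\theta_ix_j-p_j)\ge\mathbb E(\theta_i-Q)^+-n\varepsilon.$$

*Proof.* Let $y_i:=\max_{0\le j\le i}x_j$, and define $Q$ by $\Pr(Q\le\theta_i)=y_i$. Put $P_0:=0$ and
$$P_i:=\mathbb E\big[Q\,\mathbb 1\{Q\le\theta_i\}\big]=P_{i-1}+\theta_i(y_i-y_{i-1}).$$
The sequence $(P_i)$ is nondecreasing. We show by induction that $p_i\le P_i+i\varepsilon$, which holds for $i=0$. For $i\ge1$, choose $j<i$ with $x_j=y_{i-1}$. Then
$$p_i\le p_j+\theta_i(x_i-x_j)+\varepsilon\le P_{i-1}+\theta_i(y_i-y_{i-1})+i\varepsilon=P_i+i\varepsilon.$$
For the second inequality, choose $j\le i$ with $x_j=y_i$. Then
$$\theta_ix_j-p_j\ge\theta_iy_i-P_i-n\varepsilon=\mathbb E(\theta_i-Q)^+-n\varepsilon.\qquad\square$$

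## B Omitted proofs

### B.1 Proof of Theorem 1

The requirement is automatic for type zero, so assume $\theta_1>0$. Choose $\eta>0$ smaller than $\varepsilon$, $\theta_1$, and half of every gap between types. Let
$$\delta:=\Big(\frac{R(T)+1}T\Big)^{1/(n+1)},\qquad t_j:=\lceil\delta^jT\rceil\quad(1\le j\le n),\qquad t_{n+1}:=0.$$
Then $R(T)=o(t_n)$, $t_{j+1}=o(t_j)$, and $t_1=o(T)$.

For $j=n,\dots,1$ in turn, the principal posts $\theta_j-\eta$ during the block $(t_{j+1},t_j]$. If the agent buys at least $t_j/2$ times in that block, or if $j=1$, she keeps this price for the rest of the game.

Fix a type $\theta_k$. Consider the *fixed* sequence that follows the schedule down to $\theta_k-\eta$ and stays there. Under this sequence, let $Y$ count purchases up to period $t_{k+1}$, and let $Z$ count refusals after it. Then
$$\eta\,\mathbb EY\le R(T),\qquad\eta\,\mathbb EZ\le R(T)+t_{k+1}.$$
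For the first bound, replace all mechanisms after $t_{k+1}$ by the zero mechanism. This preserves the law of $Y$. Each earlier purchase loses at least $\eta$, so (1) with $a=a_0$ gives the bound. For the second, apply (1) with $a=b$ to the unmodified sequence. Each late refusal contributes $\eta$, and each early period contributes at least $-1$.

By Markov's inequality, the event $E:=\{Y<t_n/2,\ Z<t_k/4\}$ has probability $1-o(1)$. For large $T$, along any action path in $E$, the principal's strategy stops exactly at block $k$ and hence posts the fixed sequence. So $E$ has the same probability under her strategy. On $E$ she earns at least $(\theta_k-\eta)(T-t_k)$. Payments are nonnegative, so $\overline v(\theta_k,\sigma)\ge\theta_k-\eta-o(1)$, which exceeds $\theta_k-\varepsilon$ for large $T$. $\square$

### B.2 Proof of Proposition 1

Let $e_t:=\mathbb 1\{a_t\ne b\}$ and $h:=1/(2\sqrt T)$. The principal posts $q_1=0$ and obtains $q_{t+1}$ by projecting $q_t+h(\alpha-e_t)$ onto $[0,1/2]$. For every $z\in[0,1/2]$,
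$$(q_{t+1}-z)^2\le(q_t-z)^2-2h(\alpha-e_t)(z-q_t)+h^2.$$
Summing over $t$ gives
$$\sum_t(\alpha-e_t)(z-q_t)\le\frac1{8h}+\frac{hT}2=\frac{\sqrt T}2.\tag{4}$$
Inequality (1) with $a=b$ reads $\mathbb E\sum_te_t(\theta-q_t)\le R(T)$. Taking $z=\theta$ and then $z=0$ in (4), we obtain
$$\mathbb E\sum_t(\theta-q_t)\le\frac{R(T)+\sqrt T/2}\alpha=\alpha T,\qquad
\sum_te_tq_t\le\frac{\alpha T}2+\frac{\sqrt T}2\le2\alpha T.$$
The expected total payment $\mathbb E\sum_t(q_t-e_tq_t)$ is therefore at least $(\theta-3\alpha)T$. $\square$

### B.3 Proof of Proposition 2

If $T\le Km$, then $\varepsilon_T>1$ and $S=\emptyset$ works. Assume $T>Km$, and write $\rho:=\rho_m$ and $\varepsilon:=11\rho+K(m+2)/T$.

**■ The baseline.** The Phase-1 history $H$ has the same law for every type, because all types play the same actions in that phase. Condition on $H$. Let
$$w_i(a):=\theta_i\overline x_a-\overline p_a,\qquad U_i:=\max_aw_i(a).$$
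Call $a$ *acceptable* to $\theta_i$ if $w_i(a)\ge U_i-8\rho$. Let $(x_i,p_i)$ be the baseline item of an acceptable action with the highest baseline payment. The baseline contains $(0,0)$, so these items satisfy the hypothesis of Lemma A.1.

**■ Play before exit.** Fix type $\theta_i$. Let $\tau\le T$ be the last period by whose end no test has failed. At the end of every period from $Km$ to $\tau$, every action satisfies
$$|\hat p(a)-\overline p_a|\le2\rho,\qquad|\hat u(a)-w_i(a)|\le3\rho.\tag{5}$$
Indeed, its averages either still equal the baseline or passed (2) when they last changed, and $\theta_i<1/2$.

An action played in a period $t$ with $K(m+1)<t\le\tau$ has survived the first elimination step, in which it was compared with all of $\mathcal A$. By (3), its empirical payoff was then within $2\rho$ of the highest. By (5), it is acceptable.

Evaluate (5) at time $\tau$, weight it by $N(a)$, and sum over $a$. This gives
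$$\sum_{t\le\tau}p_t(a_t)\le\sum_{t\le\tau}\overline p_{a_t}+2\rho T\le\tau p_i+K(m+1)+2\rho T,$$
$$\sum_{t\le\tau}u_t(a_t)\ge\sum_{t\le\tau}w_i(a_t)-3\rho T\ge\tau U_i-K(m+1)-11\rho T.$$
After $\tau$, only the period of the failed test can contribute, and by at most $1/2$ in absolute value. Let $\gamma_i\in[0,1]$ be type $\theta_i$'s expectation of $\tau/T$ given $H$. Conditional on $H$, his expected time-average payment and payoff thus satisfy
$$\text{payment}\le\gamma_ip_i+\varepsilon,\qquad\text{payoff}\ge\gamma_iU_i-\varepsilon.\tag{6}$$

**■ The offer.** Given $H$, draw $Q$ from Lemma A.1. Then put each type $\theta_i\ge Q$ into $S$ with probability $\gamma_i$. By the lemma,
$$\gamma_ip_i\le\mathbb E\big[Q\,\mathbb 1\{\theta_i\in S\}\mid H\big]+n\varepsilon,\qquad
\gamma_iU_i\ge\mathbb E\big[(\theta_i-Q)\,\mathbb 1\{\theta_i\in S\}\mid H\big]-n\varepsilon.$$
Substitute these bounds into (6) and average over $H$. Since $(n+1)\varepsilon=\varepsilon_T$, the proposition follows. $\square$

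### B.4 Proof of Theorem 2

**■ Stationary principal.** Assume $T\ge2$, the case $T=1$ being trivial. Let $a^*$ be a best action under $\mu$, and let $\Delta(a)\in[0,1]$ be the expected loss from playing $a$ instead. The regret is $\mathbb E\sum_t\Delta(a_t)$.

We may generate the outcomes of each action in advance as an i.i.d. sequence, revealing one term per play. By Appendix A.1 and a union bound, with probability at least $1-6K/T^3$, the averages $\hat x(a)$, $\hat p(a)$, and $\hat u(a)$ stay within $\rho_{N(a)}$ of their means for all actions at all times. On this event, (2) never fails and (3) never removes $a^*$.

On the same event, consider a period $t$ in sweep $s+1$, where $s\ge m+1$ and sweeps are counted from the start of Phase 1. Action $a_t$ survived a comparison with $a^*$ when both had been played $s$ times. Since $t\le K(s+1)\le2Ks$,
$$\Delta(a_t)\le4\rho_s\le8\sqrt{K\log T/t}.$$
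These losses sum to at most $16\sqrt{KT\log T}$. The first $m+1$ sweeps cost at most $K(m+1)$, and the exceptional event costs at most $6K/T^2\le2K$ in expectation. This proves part 1.

**■ Adaptive principal.** Let $\eta:=\sqrt{B_T/T}$. Payoffs are bounded, so it suffices to consider $T$ large enough that $\eta<r$. Suppose the principal posts $r-\eta$ in every period. Each refusal costs a type $\theta\ge r$ at least $\eta$, so by part 1 he refuses at most $B_T/\eta=\eta T$ times in expectation. His average payment is at least $(r-\eta)(1-\eta)\ge r-2\eta$. Every $\xi$-best response $\sigma$ therefore satisfies
$$\mathrm{Rev}(\sigma)\ge\mathrm{Rev}^*-2\eta-\xi.\tag{7}$$

Every offer $(q,S)$ earns $q\,\pi(S)\le\mathrm{Rev}^*$. Call it *optimal* if equality holds. Since $\mathrm{Rev}^*>0$ and $\pi$ has full support, an optimal offer has $q\le r$ and $S=\{\theta:\theta\ge q\}$. It thus gives each type at least $(\theta-r)^+$. The remaining offers give nonnegative payoffs. As there are finitely many, they all earn at most $\mathrm{Rev}^*-c$ for some $c=c(\Theta,\pi)>0$.

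Apply Proposition 2 to $\sigma$, and let $\beta$ be the probability that $(Q,S)$ is not optimal. Then
$$\mathrm{Rev}(\sigma)\le\mathrm{Rev}^*-c\beta+\varepsilon_T,\qquad
\overline u(\theta,\sigma)\ge(1-\beta)(\theta-r)^+-\varepsilon_T.$$
The first inequality and (7) give $\beta\le(\xi+2\eta+\varepsilon_T)/c$. Hence
$$\overline u(\theta,\sigma)\ge(\theta-r)^+-\frac{\xi+2\eta+\varepsilon_T}{2c}-\varepsilon_T.$$
Both $\eta$ and $\varepsilon_T$ are $O(T^{-1/4}\sqrt{\log T})$, as required.

**■ The benchmark.** The items chosen from any static menu satisfy Lemma A.1 with $\varepsilon=0$, so no menu earns more than $\mathrm{Rev}^*$. Posting $r$ earns exactly $\mathrm{Rev}^*$ and is therefore an optimal menu. It follows that $u^*(\theta,\pi)\le(\theta-r)^+$, which completes part 2. Setting $\xi=0$ and letting $T\to\infty$ gives no-DRE. $\square$
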